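# Hierarchical-Tree Clustering from Above Is Small-Set-Expansion-Hard to Approximate within Any Constant

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the problem of fitting a hierarchical tree to a dissimilarity matrix with least total error when no dissimilarity may be underestimated. At height 3 this problem has a 2-approximation algorithm. Assuming the Small-Set Expansion Hypothesis, we prove that at every sufficiently large fixed height $q$ it is *NP*-hard to approximate within a factor of order $\log q/(\log\log q)^2$. Under this hypothesis, therefore, every constant factor is *NP*-hard for unbounded height, and the nesting of partitions is a source of difficulty in its own right. The proof also covers least squares and all other positive integer powers of the error. We deduce corresponding conditional results for chains of symmetric relations and for additive trees.

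## I. Introduction and the Main Theorem

A hierarchical tree can be fitted to dissimilarities in three classical ways [9, 10, 11].

(i) *From below.* No fitted value exceeds the given one. Single linkage finds the optimum in polynomial time.

(ii) *Without restriction.* Křivánek and Morávek [12] proved that minimizing the total error is *NP*-hard. After the work of Ailon and Charikar [1], a constant approximation factor, independent of the height, was obtained by Cohen-Addad et al. [7]. An et al. [2] reduced it to less than 26.

(iii) *From above.* No fitted value is smaller than the given one. Equivalently, each cluster formed at level $l$ has diameter at most $l$. Complete linkage produces trees of this kind. The optimization problem is also called the minimum increment problem.

The hardness in [12] is already present at height 3, where only one nontrivial partition is chosen. It is carried to greater heights by padding. This leaves open whether a hierarchy is any harder to construct than a single partition. We show that in case (iii), under a standard hypothesis, it is harder by an unbounded factor.

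Let $\Omega$ be a set of $n$ objects. A *dissimilarity matrix* $D$ on $\Omega$ is symmetric, has zero diagonal, and has positive integer entries elsewhere. We identify a hierarchical tree with its ultrametric $U$, where $U(x,y)$ is the lowest level at which $x$ and $y$ share a cluster. Thus
$$U(x,y)\le\max\{U(x,z),U(z,y)\}.$$
As in [12], the *height* is the number of distinct values of $U$, including zero. We say that $U$ *dominates* $D$ if $U\ge D$ entrywise. For a fixed integer $p\ge1$ put
$$F_p(U)=\sum_{\{x,y\}\subseteq\Omega}\bigl(U(x,y)-D(x,y)\bigr)^p .$$

Problem $\mathsf{DHIC}$ (dominating hierarchical clustering):

INSTANCE: A set $\Omega$ and a dissimilarity matrix $D$;

PROBLEM: Minimize $F_p(U)$ over the ultrametrics $U$ that dominate $D$.

Problem $\mathsf{DHIC}_q$ is the same, with $U$ restricted to height at most $q$.

Let $p=1$. Once the two positive levels are fixed, the objective of $\mathsf{DHIC}_3$ is a nonnegative constant plus a multiple of the objective of Cluster Deletion. That problem asks for the fewest edge deletions that turn a graph into disjoint cliques, and it has a 2-approximation algorithm [16]. Trying all levels among the entries of $D$ gives a 2-approximation for $\mathsf{DHIC}_3$.

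The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [15] asserts that for every $\eta>0$ there is $\mu>0$ for which it is *NP*-hard to distinguish the following two kinds of regular graphs. In the first, some set containing a fraction $\mu$ of the vertices has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$.

**Theorem.** *Assume SSEH. For each integer $p\ge1$ there is $c_p>0$ such that, for every sufficiently large fixed $q$, it is NP-hard to approximate* $\mathsf{DHIC}_q$ *within the factor*
$$c_p\,\frac{\log q}{(\log\log q)^2}.$$
*This holds even if $D$ is a metric with at most $q-1$ distinct positive values and the algorithm may return a tree of any height. In particular, under SSEH it is NP-hard to approximate* $\mathsf{DHIC}$ *within any constant.*

The closest recent work concerns one partition subject to hard constraints, for which small constant factors are known [3, 4]. The authors of [3] point out that the approximability of the constrained hierarchical problem, considered in [1, 9], is unresolved. We know of no earlier superconstant lower bound for $\mathsf{DHIC}$.

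Such bounds are known for other objectives. They hold for the total edge length of a dominating tree [9] and, under SSEH, for Dasgupta's cost [5]. Under the Unique Games Conjecture they hold for errors with arbitrary weights on the pairs, where one partition is already hard [6, 8]. In our problem all pairs have equal weight and one partition is easy to approximate.

The reduction below is unconditional; SSEH enters only through Lemma 1. We do not prove a matching upper bound, and we make no new claim about case (ii).

## II. Proof of the Main Theorem

Our objects will be words, arranged in their prefix tree, and a small fraction of the dissimilarities will be raised by one level. To respect a raised entry, a tree must detach a group of words from several consecutive ancestors. On positive instances a hidden biclique tells us which few groups to detach. On negative instances the tree is forced to solve an online problem on random intervals, for which every strategy is expensive. The use of random intervals at many scales is in the spirit of Meyerson's lower bound for the parking permit problem [14].

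We start from the following promise problem.

Problem $\mathsf{BC}_\delta$ (gap biclique):

INSTANCE: A bipartite graph $G$ with sides $L,R$, where $|L|=|R|=m$;

QUERY: Distinguish between two cases.

* *Positive:* there are $L_1\subseteq L$ and $R_1\subseteq R$, each of size at least $(\frac12-\delta)m$, such that all pairs in $L_1\times R_1$ are edges.
* *Negative:* any subset of $L$ and any subset of $R$, each of size at least $\delta m$, have a nonadjacent pair between them.

**Lemma 1** (Manurangsi [13]). *Under SSEH,* $\mathsf{BC}_\delta$ *is NP-hard for every sufficiently small fixed $\delta>0$.* □

We say that $w\in L^d$ and $z\in R^d$ *clash* if $w_i$ and $z_i$ are nonadjacent for every $i$. The next lemma is a standard product argument.

**Lemma 2.** *In the negative case, any sets $A\subseteq L^d$ and $A'\subseteq R^d$ of density at least $d\delta$ contain a clashing pair.*

*Proof.* For $d=1$ this is the definition. Let $d>1$. The first coordinates over which the fibre of $A$ has density at least $(d-1)\delta$ form a set of density at least $\delta$, since otherwise $A$ would have density less than $d\delta$. The same holds for $A'$. Choose a nonadjacent pair of such first coordinates and apply induction to their fibres. □

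We now describe the reduction. Fix an integer $r\ge\max\{p,20\}$, and let $s\ge1$ be the largest integer with $2^s\le r/(2\ln r)$. Put
$$B=(100r)^2,\qquad h=B^{2r+1},\qquad 0<\delta\le\frac1{10\cdot4^r\,hrs}, \tag{1}$$
with $\delta$ fixed and small enough for Lemma 1. None of these numbers depends on the instance $G$ of $\mathsf{BC}_\delta$.

The numbers $1,\dots,h$ are called *positions*. For $1\le k\le 2r+1$, divide the positions into consecutive intervals of length $B^k$, called the *blocks of rank $k$*. Let $I_k(j)$ be the block of rank $k$ containing $j$.

Define an alphabet and a set of objects by
$$\Sigma=(R^s)^r\times\bigl(\{1,\dots,r\}\times L^s\bigr)^{2r},\qquad \Omega=\Sigma^h .$$
Write $N=|\Sigma|$, so that $n=N^h$ is polynomial in $m$. A symbol consists of a *tag* $(z_1,\dots,z_r)\in(R^s)^r$ followed by $2r$ pairs.

Let $x\in\Omega$, and let $I$ be a block of rank $k\le2r$ with last position $b$. Read the $k$-th pair $(g,w)$ of the symbol $x_b$. We call $w$ the *label* of $I$ in $x$, and we call $I$ *active* in $x$ if $g=1$. The block of rank $2r+1$ is never active. For a uniformly random word, all tags, labels and activity indicators are independent, and a block of rank at most $2r$ is active with probability $1/r$.

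A position is *heavy* in $x$ if it lies in at least $r$ active blocks. For every $j$,
$$\Pr[j\text{ is heavy}]\le\binom{2r}{r}r^{-r}\le(4/r)^r\le\frac1{80}. \tag{2}$$

Put $\omega_j=\lceil N^{j/p}\rceil$, and define levels $t_0>t_1>\dots>t_h$ by
$$t_h=\omega_1+\dots+\omega_h,\qquad t_{j-1}=t_j+\omega_j .$$
Since $N^{1/p}\ge2$, we have
$$t_0-t_j\le4N^{j/p}. \tag{3}$$

Let the words $x,y$ first differ at position $j$, and let $(z_1,\dots,z_r)$ be the tag of $y_j$. Suppose that $j$ lies in $r$ distinct blocks $I^1,\dots,I^r$ that are active in $x$, and that the label of $I^i$ in $x$ clashes with $z_i$ for every $i$. If this holds, or holds with $x$ and $y$ interchanged, we call the pair $\{x,y\}$ *raised*. Define
$$D(x,y)=\begin{cases}t_{j-1}&\text{if }\{x,y\}\text{ is raised},\\ t_j&\text{otherwise.}\end{cases}$$
The matrix $D$ is computable in polynomial time. Its positive entries lie in $[t_h,2t_h]$, so it is a metric.

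Let $\Pr_j$ and $\mathbb E_j$ refer to two uniformly random words $x,y$, conditioned to agree in their first $j-1$ symbols. Each of the two words is still uniform. Put $\Gamma=n^2N/2$. Grouping pairs by their first difference gives
$$F_p(U)=\Gamma\sum_{j=1}^hN^{-j}\;\mathbb E_j\Bigl[\bigl(U(x,y)-D(x,y)\bigr)^p\,\mathbf 1_{x_j\ne y_j}\Bigr]. \tag{4}$$

**Lemma 3.** *In the positive case there is a dominating ultrametric $U$, with positive values among $t_0,\dots,t_h$, such that*
$$F_p(U)\le34\cdot4^p\,\frac{\ln r}{r}\,\Gamma h .$$

*Proof.* Call a tag *good* if at least one of its $r$ components lies in $R_1^s$. A word $x$ *selects* the following intervals:

* each active block whose label lies in $(L\setminus L_1)^s$;
* each interval $[j,j]$ for which the tag of $x_j$ is not good.

Whether $x$ selects $[a,b]$ depends only on $x_b$.

By (1), $(\frac12-\delta)^s\ge2^{-s-1}$ and $(\frac12+\delta)^s\le2^{1-s}$. Hence a given position lies in an interval selected by a random word with probability at most
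$$2r\cdot\frac1r\cdot2^{1-s}+\exp(-r2^{-s-1})\le\frac{16\ln r}r+\frac1r\le\frac{17\ln r}{r}. \tag{5}$$

Start with the ultrametric that assigns $t_j$ to words first differing at $j$. Whenever a word selects $[a,b]$, let $S$ be the set of words sharing its first $b$ symbols. Form the function that equals $t_{a-1}$ on pairs with exactly one member in $S$ and equals zero elsewhere. Let $U$ be the pointwise maximum of the initial ultrametric and all these functions. Each of them satisfies the ultrametric inequality, and therefore so does $U$.

To check domination, consider a raised pair $x,y$ with first difference $j$, in the roles used in the definition. If the tag of $y_j$ is not good, then $y$ selects $[j,j]$, so $U(x,y)\ge t_{j-1}$. Otherwise some $z_i$ belongs to $R_1^s$. The label of $I^i=[a,b]$ clashes with $z_i$, so it belongs to $(L\setminus L_1)^s$. Thus $x$ selects $[a,b]$. Since $a\le j\le b$, we obtain $U(x,y)\ge t_{a-1}\ge t_{j-1}$.

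Finally, if $x,y$ first differ at $j$ and $U(x,y)>t_j$, then one of them selects an interval containing $j$. In all cases $U(x,y)-D(x,y)\le t_0-t_j$. The bound follows from (3), (4) and (5). □

For Lemmas 4–7, assume the negative case and fix any dominating ultrametric $U$, of any height. Put
$$\theta_j=t_j+\omega_j/2 .$$
These numbers decrease with $j$. Let $C_j(x)$ be the set of words sharing the first $j-1$ symbols of $x$. We say that $x$ is *loyal at $j$* if $U(x,y)\le\theta_j$ for more than half of the words $y\in C_j(x)$.

The relation $U\le\theta_j$ is an equivalence. Consequently, within one set $C_j(x)$, the words loyal at $j$, if there are any, form a single class containing more than half of that set.

**Lemma 4.** *With probability at least $9/10$, a random word is loyal at none of its heavy positions.*

*Proof.* Fix a position $j$, a set $C=C_j(x)$, and ranks $k_1<\dots<k_r\le2r$. Consider the words of $C$ that are loyal at $j$ and in which $I_{k_1}(j),\dots,I_{k_r}(j)$ are all active. Let $A\subseteq(L^s)^r$ be the set of label tuples that these words give to these blocks. We claim that $A$ has density less than $rs\delta$.

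Suppose otherwise. Then $A\neq\emptyset$, so more than half of $C$ is loyal at $j$. Thus more than $N/2$ symbols occur at position $j$ in loyal words of $C$. Let $A'$ be the set of tags carried by at least two of these symbols. There are at most $N/4$ tags altogether, so more than $N/4$ of these symbols have tags in $A'$. Each tag belongs to equally many symbols of $\Sigma$, and therefore $A'$ has density at least $1/4\ge rs\delta$.

Lemma 2, with $d=rs$, gives clashing elements of $A$ and $A'$. Choose a word $x'$ witnessing the first. Then choose a loyal word $y'\in C$ with $y'_j\ne x'_j$ whose tag at $j$ is the second. The pair $\{x',y'\}$ is raised, so
$$U(x',y')\ge t_{j-1}>\theta_j .$$
This is impossible, because both words are loyal at $j$. The claim follows.

All the blocks considered end at or after $j$, so their label tuple is uniform for a random word of $C$. A union bound over the positions and the sets of ranks now bounds the failure probability by $h\cdot4^r\cdot rs\delta\le1/10$. □

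Next we reveal a random word one symbol at a time. Let $\tau_j$ be the least $i\in\{j,\dots,h\}$ for which
$$\Pr[x\text{ is not loyal at }j\mid x_1,\dots,x_i]\ge\tfrac12,$$
and put $\tau_j=\infty$ if there is no such $i$. We say that position $j$ is *erased* at time $\tau_j$ if this time is finite, and that it *survives* otherwise. Each $\tau_j$ is a stopping time. Part (c) below says that erasing a position forces the erasure of all later positions revealed so far.

**Lemma 5.**

(a) *If $j$ survives, then $x$ is loyal at $j$.*

(b) $\Pr[\tau_j<\infty]\le2\Pr[x\text{ is not loyal at }j]$.

(c) *If $j\le i\le\tau_j<\infty$, then $\tau_i\le\tau_j$.*

*Proof.* For (a), note that at time $h$ the conditional probability is 0 or 1. For (b), sum the defining inequality over the disjoint prefixes at which $j$ is erased.

For (c) we may assume $j<i$. Since $j\le i-1<\tau_j$, more than half of the words of $C_i(x)$ are loyal at $j$. Let $y\in C_i(x)$ be loyal at $i$. Then $y$ is within distance $\theta_i\le\theta_j$ of one of those words, and hence $y$ is loyal at $j$ as well. Thus, within $C_i(x)$, failure of loyalty at $j$ implies failure at $i$. At time $\tau_j\ge i$, the conditional probability of failure at $i$ is therefore at least $1/2$. □

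Heavy positions are very rare, by (2). Nevertheless, they cannot be erased without erasing a constant fraction of all positions. This is the step that uses the large height.

**Lemma 6.** *The expected number of erased positions is at least $2h/5$.*

*Proof.* Let $t$ be a position and let $0\le k\le2r$. For $j\le t$, let $c_k(j,t)$ be the number of blocks among $I_1(j),\dots,I_k(j)$ that are active and end before $t$. Put
$$V_k(t)=\max\{c_k(j,t): j\in I_{k+1}(t),\ j\le t,\ \tau_j\ge t\}.$$
The choice $j=t$ is always allowed. The value $V_k(t)$ is determined by $x_1,\dots,x_{t-1}$, and
$$0=V_0(t)\le V_1(t)\le\dots\le V_{2r}(t),\qquad V_k(t)\le k .$$
We say that $t$ *stalls at rank $k$*, for $1\le k\le2r$, if $t$ survives and $V_k(t)=V_{k-1}(t)$. We estimate the number of stalls in two ways.

Suppose that $t$ survives. By Lemma 5(c), every $j\le t$ with $\tau_j\ge t$ also survives. On the event of Lemma 4, no surviving position is heavy, by Lemma 5(a). On that event, therefore, $V_{2r}(t)\le r-1$, and $t$ stalls at $r$ or more ranks.

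Let $X$ be the number of erased positions, and let $S$ be the number of pairs $(t,k)$ such that $t$ stalls at rank $k$. We have shown that
$$\frac{\mathbb ES}{r}\ge h-\mathbb EX-\frac h{10}. \tag{6}$$

For the upper bound, put
$$E_k=\{t:\ \max I_k(t)\le\tau_t<\max I_{k+1}(t)\},\qquad 1\le k\le2r .$$
These are disjoint sets of erased positions.

Fix $k$ and a block $P$ of rank $k+1$. Let $J_1,\dots,J_B$ be its blocks of rank $k$, in order. Let $e_i=\max J_i$, and let $b_i$ be the indicator that $J_i$ is active. For $0\le a<2r$ define
$$Z_{i,a}=\{t\in J_i:\ \tau_t\ge e_i,\ V_{k-1}(t)=a\},\qquad z_{i,a}=|Z_{i,a}| .$$
The set $Z_{i,a}$ is determined by the symbols before position $e_i$. The indicator $b_i$ is independent of those symbols and has mean $1/r$.

Let $S_a$ be the number of positions $t\in P$ that stall at rank $k$ and have $V_{k-1}(t)=a$. If $S_a>0$, let $t^*$ be the last of them, and let $J_{i^*}$ contain it. Then $V_k(t^*)=a$ and
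$$S_a\le\sum_{i\le i^*}z_{i,a}.$$
We claim that
$$Z_{i,a}\subseteq E_k\quad\text{whenever } i<i^*\text{ and } b_i=1. \tag{7}$$

Indeed, take $t\in Z_{i,a}$ and suppose that $\tau_t\ge t^*$. Choose $j\in J_i$ attaining $V_{k-1}(t)=a$. Since $j\le t\le\tau_j$, Lemma 5(c) gives $\tau_j\ge\tau_t\ge t^*$; this is also true if $\tau_j=\infty$. So $j$ is allowed in the definition of $V_k(t^*)$. The block $I_k(j)=J_i$ is active and ends before $t^*$, whence
$$V_k(t^*)\ge c_k(j,t^*)\ge a+1,$$
a contradiction. Therefore $e_i\le\tau_t<t^*\le\max P$, which proves (7).

Put
$$M_a=\max_{0\le l\le B}\Bigl|\sum_{i\le l}\bigl(\tfrac1r-b_i\bigr)z_{i,a}\Bigr| .$$
If $S_a>0$, then
$$\frac{S_a}r\le\sum_{i<i^*}b_iz_{i,a}+M_a+\frac{B^k}r .$$
The sets $Z_{i,a}$ are pairwise disjoint. Summing over $a$ and using (7), we get
$$\frac1r\sum_aS_a\le|E_k\cap P|+\sum_aM_a+2B^k. \tag{8}$$

For fixed $a$, the sums defining $M_a$ form a martingale. Doob's $L^2$ inequality gives
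$$\mathbb EM_a\le2\Bigl(\frac1r\sum_i\mathbb Ez_{i,a}^2\Bigr)^{1/2}.$$
Also $\sum_az_{i,a}^2\le B^{2k}$ for each $i$. By the Cauchy–Schwarz inequality over the $2r$ values of $a$,
$$\sum_a\mathbb EM_a+2B^k\le2\sqrt2\,B^{k+1/2}+2B^k\le\frac{5|P|}{\sqrt B}=\frac{|P|}{20r}.$$

Take expectations in (8), and sum over all blocks $P$ and all $2r$ values of $k$. This yields
$$\frac{\mathbb ES}r\le\mathbb EX+\frac h{10}. \tag{9}$$
Together, (6) and (9) give $2\,\mathbb EX\ge4h/5$. □

**Lemma 7.** *In the negative case, every dominating ultrametric satisfies*
$$F_p(U)\ge\frac{\Gamma h}{40\cdot2^p}.$$

*Proof.* By Lemmas 5(b) and 6,
$$\sum_{j=1}^h\Pr[x\text{ is not loyal at }j]\ge\frac h5 .$$
If $x$ is not loyal at $j$, then a fraction at least $\frac12-\frac1N\ge\frac14$ of the words $y\in C_j(x)$ satisfy both $y_j\ne x_j$ and $U(x,y)>\theta_j$.

A pair first differing at $j$ can be raised only if $j$ is heavy in one of its words. By (2), this has $\Pr_j$-probability at most $1/40$. Hence
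$$\sum_{j=1}^h\Pr\nolimits_j\bigl[x_j\ne y_j,\ U(x,y)>\theta_j,\ \{x,y\}\text{ is not raised}\bigr]\ge\frac h{20}-\frac h{40}=\frac h{40}.$$
Each pair counted here has $U(x,y)-D(x,y)>\omega_j/2\ge N^{j/p}/2$. Substituting in (4) proves the lemma. □

*Proof of the Theorem.* For large $q$, take the largest $r$ such that
$$h+2=(100r)^{4r+2}+2\le q .$$
Then $r=\Theta(\log q/\log\log q)$. The matrix $D$ has at most $q-1$ distinct positive values, and the tree of Lemma 3 has height at most $q$. Lemma 7 applies to trees of every height. The ratio between the two bounds is
$$\frac{r}{1360\cdot8^p\ln r},$$
which for fixed $p$ has order $\log q/(\log\log q)^2$. An algorithm with any smaller approximation factor would decide $\mathsf{BC}_\delta$. Lemma 1 completes the proof. □

## III. Chains of Symmetric Relations and Additive Trees

In [12], the result on trees is applied to Zahn's problem of approximating one symmetric relation by an equivalence. Our theorem has a corresponding consequence for a chain of relations approximated from inside.

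Problem $\mathsf{NE}_\ell$ (nested equivalences):

INSTANCE: Reflexive symmetric relations $\sigma_1\supseteq\dots\supseteq\sigma_\ell$ on a finite set, and positive integer weights $\omega_1,\dots,\omega_\ell$;

PROBLEM: Find equivalences $\varepsilon_1\supseteq\dots\supseteq\varepsilon_\ell$, with $\varepsilon_j\subseteq\sigma_j$, that minimize $\sum_j\omega_j|\sigma_j\setminus\varepsilon_j|$.

The case $\ell=1$ is Cluster Deletion.

**Corollary 1.** *There is $c>0$ such that, under SSEH, for every sufficiently large fixed $\ell$ it is NP-hard to approximate* $\mathsf{NE}_\ell$ *within $c\log\ell/(\log\log\ell)^2$.*

*Proof.* Use the construction with $p=1$ and the largest $r$ for which $h\le\ell$. Put $\sigma_j=\{(x,y):D(x,y)\le t_j\}$ for $1\le j\le h$, with the weights $\omega_j$ defined there.

Feasible chains correspond to dominating ultrametrics with positive values among $t_0,\dots,t_h$, through $\varepsilon_j=\{(x,y):U(x,y)\le t_j\}$. The difference $U(x,y)-D(x,y)$ is the sum of those $\omega_j$ for which $(x,y)\in\sigma_j\setminus\varepsilon_j$. Thus the objective equals $2F_1(U)$, and Lemmas 3 and 7 apply. Adding $\ell-h$ copies of the full relation at the start of the chain does not change the optimum. □

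In these instances the cost comes almost entirely from the nesting. To see this, isolate the words in which $j$ is heavy, and group the remaining words by their first $j-1$ symbols. The result is an equivalence contained in $\sigma_j$. By (2), these $h$ separately chosen equivalences have total cost at most $4(4/r)^r\Gamma h$, for every graph $G$. In the negative case, any nested choice costs at least $\Gamma h/40$.

Finally, we allow arbitrary *additive trees*, that is, path-length metrics of edge-weighted trees whose vertices include the objects. The passage from such a metric to an ultrametric by choosing a root is classical; see, for example, [7].

**Corollary 2.** *Under SSEH, for every integer $p\ge1$, it is NP-hard to approximate within any constant the minimum of $F_p$ over the additive tree metrics that dominate $D$.*

*Proof.* Add $8^p\Gamma h$ new objects to our instance, each at dissimilarity $t_0$ from every other object. The size remains polynomial. In the positive case, the ultrametric of Lemma 3 extends to the new objects at no cost, and every ultrametric is an additive tree metric.

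In the negative case, let $d$ be a dominating additive tree metric of cost at most $\Gamma h$. By averaging, there is a new object $o$ for which the numbers $e_x=d(o,x)-t_0\ge0$ satisfy $\sum_{x\in\Omega}e_x^p\le8^{-p}$. In particular, $e_x\le1/8$ for all $x$. For distinct $x,y\in\Omega$ put
$$U(x,y)=\bigl\lfloor d(x,y)-e_x-e_y+\tfrac14\bigr\rfloor .$$

The four-point condition for $d$ states that
$$d(x,y)+d(o,z)\le\max\{d(x,z)+d(o,y),\ d(y,z)+d(o,x)\}.$$
Subtracting $d(o,x)+d(o,y)+d(o,z)$ from both sides shows that $d(x,y)-e_x-e_y$ satisfies the ultrametric inequality. Adding a constant and rounding down preserve this inequality.

Since $D$ is integral, $D\le U\le d+\frac14$ on $\Omega$. As $U-D$ is an integer and $d\ge D$, it follows that $U-D\le2(d-D)$. By Lemma 7, the cost of $d$ is at least $\Gamma h/(40\cdot4^p)$. The same bound holds trivially if the cost exceeds $\Gamma h$. Its ratio to the bound of Lemma 3 tends to infinity with $r$. □
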